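# How many iterations does direct estimation of a single index need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average derivative estimator of the index in a single-index model is a weighted sum of the responses. Hristache, Juditsky and Spokoiny made it $\sqrt n$-consistent for nonsmooth designs by recomputing the weights about $2\log n$ times, each time from the previous estimate. We ask how much of this feedback is needed. If computing time is free, none is: weights that depend on the design alone give a $\sqrt n$-consistent estimator in every dimension. In polynomial time, when the dimension is a sufficiently large power of $\log n$, the answer is $\log_2(\log n/\log\log n)+O(1)$ iterations. The lower bound assumes subexponential hardness of learning with errors. It covers every polynomial-time rule for choosing the weights and any polylogarithmic number of weighted sums per iteration.

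*Key words and phrases.* Single-index model, structural adaptation, balancing weights, rounds of adaptivity, learning with errors.

## 1. Introduction

Consider $n$ independent observations from the single-index model

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=g(x^\top\theta^*),\qquad X_i\in Q=[-\tfrac12,\tfrac12]^d,\quad d\ge2. \tag{1.1}$$

The link $g$ and the design density $p$ are unknown, and the target is the unit vector $\theta^*$.

The classical direct estimators normalize a vector $\sum_iw_iY_i$ whose weights $w_i\in\mathbb R^d$ are computed from the design. Examples are the average derivative estimators of Härdle and Stoker (1989) and Powell, Stock and Stoker (1989), and the density weighted least squares of Newey and Ruud (2005). Their $\sqrt n$-theory requires smoothness that grows with $d$.

Hristache, Juditsky and Spokoiny (2001), cited below as HJS, removed this requirement by feedback. They let the current estimate determine the next weights and repeat this about $2\log n$ times. Related iterations are analyzed by Hristache, Juditsky, Polzehl and Spokoiny (2001), Xia (2006) and Dalalyan, Juditsky and Spokoiny (2008). These papers show that particular iterations succeed. They leave open whether better weights would make iteration unnecessary.

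We show that the reason to iterate is computational. Assume only that $p$ is bounded above and below.

1. A single weighted sum is $\sqrt n$-consistent, with a constant polynomial in $d$ (Theorem 1). Our construction of its weights takes time $n^{O(d)}$.
2. With $O(n^{3/2})$ operations, the rate $\sqrt{d/n}$ is reached in at most $\log_2d+8$ iterations. For polylogarithmic $d$, the number is also at most $\log_2(\log n/\log\log n)+5$ (Theorem 2).
3. Under a standard cryptographic assumption, the latter number is optimal in polynomial time up to an additive constant, once $d$ exceeds a fixed power of $\log n$ (Theorem 3 and Corollary 1).

The third statement is the main result. We know of no earlier lower bound on the number of iterations in this problem. The closest result we know is that of Diakonikolas, Iakovidis, Kane and Zarifis (2025, Appendix F). They exhibit Gaussian multi-index models in which a single use of moments of bounded order fails and an iteration succeeds. A $\log\log$ law also occurs in adaptive sparse recovery, for information-theoretic reasons [Indyk, Price and Woodruff (2011), Price and Woodruff (2013)]. Here Theorem 1 excludes any such reason. Bruna, Regev, Song and Tang (2021) and Song, Zadik and Bruna (2021) use lattice assumptions to show that certain hidden-direction problems are intractable. Our problem is tractable, and the assumption determines how many stages a solution must have.

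Several ingredients are borrowed. Theorem 1 applies the comparison of balancing weights with oracle weights; see Kallus (2020) and Hirshberg, Maleki and Zubizarreta (2019). Reweighting the design to estimate an index appears in Cook and Nachtsheim (1994). The refinement step in Theorem 2 is a variant of Proposition 2 of HJS, with a faster schedule and dimension-free constants. The lower bound uses hidden periodic densities [Regev (2004)] and correlated perturbations of design and regression [Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)]. Absorbing the error of one stage into faster oscillations at a later stage is an idea of Nash (1954).

Section 2 describes the procedures, Section 3 states the results and Section 4 discusses computation. Proofs are in Section 5, with two auxiliary lemmas in the Appendix.

## 2. Estimation procedures

A *direct procedure with $k$ rounds and $m$ queries per round* sees the whole design, but sees the responses only through weighted sums. In each round it computes $m$ vectors $w\in\mathbb R^n$ from the design, the earlier answers and its own random numbers. For each of them it receives the answer $\sum_iw_iY_i$. After round $k$ it computes $\hat\theta$ from everything it has seen.

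The average derivative estimator has $k=1$ and $m=d$. The HJS estimator has $k\approx2\log n$ and $m=d$. Some limit on $m$ is needed, since $n$ queries reveal all the responses.

Both procedures below have $m=d$. They use the trapezoid
$$\tau_\delta(u)=\min\{1,(\tfrac12-|u|)/\delta\},\qquad |u|\le\tfrac12,\quad 0<\delta\le\tfrac12,$$
for which $\int\tau_\delta=1-\delta$, $\int\tau_\delta'=0$ and $\int(\tau_\delta')^2=2/\delta$. If a fit or a normalization is undefined, the estimate is a fixed unit vector.

### 2.1. A procedure with one round

Put $\omega(x)=\prod_{j=1}^d\{\tau_\delta(x_j)/(1-\delta)\}$ with $\delta=1/(2d)$. This density vanishes on the boundary of $Q$, so

$$-\int_Q f\,\nabla\omega=\lambda\theta^*,\qquad \lambda=\int_Qg'(x^\top\theta^*)\,\omega(x)\,dx. \tag{2.1}$$

A single-index function is a mixture of indicators of half-spaces. It is therefore enough to reproduce the left side of (2.1) on such indicators. For $j\le d$, let $w^{(j)}\in\mathbb R^n$ minimize

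$$\Gamma_j(w)=|w|^2+\sup_{S}\Big|\sum_iw_i1_S(X_i)+\int_{S\cap Q}\partial_j\omega\Big|^2,$$

where $S$ ranges over half-spaces. Set $\tilde\beta_j=\sum_iw_i^{(j)}Y_i$ and $\tilde\theta=\tilde\beta/|\tilde\beta|$.

### 2.2. Iterative procedure

The parameters are a degree $s$ and widths $\rho_1,\dots,\rho_{k-1}$. The rounds use disjoint blocks of observations, of size $\lfloor n/2\rfloor$ in the last round and $\lfloor n/(2k)\rfloor$ in the others.

1. In round 1, fit a polynomial $\hat f$ of total degree at most $s$ by least squares. Obtain $\hat\theta_1$ by normalizing the vector with coordinates $-\int_Q\hat f(x)\tau_\delta'(x_j)\,dx$, where $\delta=s^{-1/3}/2$.
2. In round $j+1$, put $\vartheta=\hat\theta_j$ and $\rho=\rho_j$. Fit an affine function by least squares in each of the slabs
$$S_r=\{x:r\rho\le x^\top\vartheta<(r+1)\rho\},\qquad 0\le r<\lfloor c_0/\rho\rfloor.$$
Obtain $\hat\theta_{j+1}$ by normalizing the average of the fitted gradients.
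3. Return $\hat\theta=\hat\theta_k$.

In each round, the vector being normalized is linear in the responses.

### 2.3. Choice of parameters

Let $s$ be the largest integer with $\binom{d+s}{s}\le n^{1/8}$, and put

$$\rho_*=(d/n)^{1/4},\qquad \rho_1=s^{-1/4},\qquad \rho_{j+1}=\max\{2C_1\rho_j^2,\rho_*\}. \tag{2.2}$$

Let $k-1$ be the first index with $\rho_{k-1}=\rho_*$. The absolute constants $c_0$ and $C_1$ come from Lemma 2. The width is thus essentially squared in each round, whereas HJS reduce it by a constant factor.

## 3. Theoretical properties

The letters $C$ and $c$ denote positive absolute constants. The dimension may depend on $n$.

### 3.1. Assumptions

**Assumption 1 (Errors).** The $\varepsilon_i$ are independent standard normal variables, independent of the design.

**Assumption 2 (Link).** The function $g$ is twice continuously differentiable on $\mathbb R$, with $|g(0)|\le1$, $\frac12\le g'\le2$ and $|g''|\le1$.

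**Assumption 3 (Design).** The $X_i$ are independent, with a density $p$ on $Q$ such that $\frac12\le p\le2$.

Let $\mathcal M$ be the set of all models (1.1) satisfying these assumptions.

The next assumption is used only for the lower bound. It concerns the learning with errors (LWE) problem of Regev (2009). Draw a secret $\eta$ uniformly from $\{-1,1\}^\ell$. Given $\eta$, LWE samples are independent pairs $(\mathbf a,y)$, with $\mathbf a$ uniform on $\{0,\dots,q-1\}^\ell$ and
$$y=\mathbf a^\top\eta/q+\mathcal N(0,10^{-2})\pmod 1.$$
In null samples, $y$ is uniform on $\mathbb T=\mathbb R/\mathbb Z$ and independent of $\mathbf a$.

**Assumption 4 (LWE).** The integers $\ell=\ell_n\ge\log n$ and $q=q_n>2\ell$ have the following property. For every $a>0$ and all large $n$, the acceptance probabilities of any randomized circuit of size $n^a$ on LWE samples and on null samples differ by at most $n^{-a}$.

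**Remark 1.** The usual subexponential LWE conjecture concerns polynomial moduli. It says that, for some $\delta>0$, circuits of size $2^{\ell^\delta}$ have advantage at most $2^{-\ell^\delta}$. Restricting the secret to two values changes the parameters only polynomially [Brakerski et al. (2013), Micciancio (2018), Gupte, Vafa and Vaikuntanathan (2022)], and extra noise only makes the problem harder. In this form the conjecture gives Assumption 4 with $\ell$ and $q$ bounded by powers of $\log n$. Exponential hardness is not assumed.

### 3.2. Accuracy of the two estimators

**Theorem 1.** *For all $n$ and $d$, the one-round estimator satisfies*
$$\sup_{\mathcal M}\mathbf E|\tilde\theta-\theta^*|^2\le Cd^4/n.$$

**Theorem 2.** *Let $\log d=o(\log n)$. For every $t\ge1$, the iterative estimator satisfies*
$$\limsup_{n\to\infty}\ \sup_{\mathcal M}\mathbf P\big(|\hat\theta-\theta^*|>t\sqrt{d/n}\big)\le C/t^2.$$
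*For large $n$ it uses $k\le\log_2d+8$ rounds. If $d\le(\log n)^{O(1)}$, then also $k\le\log_2(\log n/\log\log n)+5$.*

### 3.3. Necessity of iteration

**Theorem 3.** *Let Assumption 4 hold. Consider any polynomial-time direct procedure with $k$ rounds and $m$ queries per round, where $k$ and $m$ may depend on $n$. Put*
$$h=\Big\lceil\frac{\ell}{d-1}\Big\rceil,\qquad \gamma_n=(mq^h)^{-300\cdot2^k}.$$
*Along any sequence $n\to\infty$ on which $\gamma_n\ge1/n$,*
$$\sup_{\mathcal M}\mathbf P\big(|\hat\theta-\theta^*|>\gamma_n\big)\to1.$$

**Corollary 1.** *Fix $0<\kappa<1/2$. Consider polynomial-time direct procedures with $m\le(\log n)^{O(1)}$ whose error is $O_P(n^{-\kappa})$ uniformly over $\mathcal M$.*

(i) *Suppose Assumption 4 holds with $q\le(\log n)^{O(1)}$, and $\ell<d\le(\log n)^{O(1)}$. Then the number of rounds that is necessary and sufficient is*
$$\log_2\frac{\log n}{\log\log n}+O(1).$$

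(ii) *Suppose that, for every $\delta>0$, Assumption 4 holds with $\ell=\lceil(\log n)^{1+\delta}\rceil$ and $q\le(\log n)^{O(1)}$. If $d=\lceil(\log n)^a\rceil$ with $0<a\le1$, then that number is $(1+o(1))\log_2d$.*

The idea behind Theorem 3 is as follows. Let the design density contain a factor $1+2b\,a(x)\cos(2\pi Kx^\top\theta^*)$. Weights chosen without knowing the frequency $K\theta^*$ respond to $b^{-1}\cos(2\pi Kx^\top\theta^*)$ as they would to $a(x)$. The link may contain this ripple with amplitude of order $K^{-2}$. For linear $a$, the ripple then imitates a rotation of the index by about $K^{-2}$.

The frequency is hard to find until the index is known to accuracy about $1/K$. A round can therefore do little better than square the error. The proof builds a single design and link for which this happens at every scale.

### 3.4. Comments

Theorems 1 and 2 are unconditional. Theorem 3 is conditional and gives no information for fixed $d$. In that case one round is already possible in polynomial time, with an exponent depending on $d$. The constants in Theorem 3 have not been optimized.

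HJS allow deterministic designs and nonmonotone links, which Theorem 2 does not cover. The lower bound holds for every class containing $\mathcal M$. The proof of Theorem 1 uses neither $g''$ nor the upper bound on $p$, and uses monotonicity only to keep $\lambda$ in (2.1) away from zero.

The lower bound concerns direct procedures. It does not apply to M-estimators or sliced inverse regression, which process individual responses nonlinearly.

## 4. Implementation

The first round of the iterative procedure is a regression on at most $n^{1/8}$ variables. Each later round consists of $O(n^{1/4})$ regressions on $d+1$ variables, with disjoint data. For $d=n^{o(1)}$, the total is $O(n^{3/2})$ arithmetic operations.

The one-round weights solve convex programs. Since $g$ is Lipschitz, it suffices to use half-spaces whose parameters lie on a grid of polynomially small mesh. These programs have size $n^{O(d)}$.

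By *polynomial time* we mean randomized circuits of size polynomial in $n$, which read truncated binary expansions of their real inputs and produce rational outputs. We describe the reductions in exact arithmetic. They use linear algebra, trigonometric polynomials of polynomial degree and rejection sampling. With polynomially many additional digits and trials, they reproduce the truncated inputs except with exponentially small probability. We omit this error from the notation.

## 5. Proofs

We repeatedly use the inequality
$$\big|\beta/|\beta|-\theta^*\big|\le2|\beta-\lambda\theta^*|/\lambda,\qquad\lambda>0. \tag{5.1}$$

### 5.1. Proof of Theorem 1

Put $\phi=-\partial_j\omega/p$. Since $(1-1/(2d))^{-d}\le2$, we have $\mathbf E\phi^2(X_1)\le2\int(\partial_j\omega)^2\le32d$. Moreover, $\mathbf E\,\phi(X_1)1_S(X_1)=-\int_{S\cap Q}\partial_j\omega$.

Half-spaces have VC dimension $d+1$. The maximal inequality for such classes [van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1] gives
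$$\mathbf E\sup_S\Big|\frac1n\sum_i(\phi1_S)(X_i)-\mathbf E(\phi1_S)(X_1)\Big|^2\le\frac{Cd}{n}\,\mathbf E\phi^2(X_1).$$
Comparing $w^{(j)}$ with the weights $\phi(X_i)/n$, we get $\mathbf E\,\Gamma_j(w^{(j)})\le Cd^2/n$.

On $Q$,
$$f(x)=g(-\sqrt d)+\int_{-\sqrt d}^{\sqrt d}g'(u)\,1\{x^\top\theta^*>u\}\,du.$$
This is a signed mixture of half-space indicators, of total mass at most $7\sqrt d$. Given the design, the mean squared error of $\tilde\beta_j$ as an estimator of $\lambda\theta_j^*$ is therefore at most $49d\,\Gamma_j(w^{(j)})$, by (2.1). Sum over $j$ and apply (5.1) with $\lambda\ge1/2$. ∎

### 5.2. Proof of Theorem 2

By the maximality of $s$,
$$n^{1/8}<\min\{(s+2)^d,(d+1)^{s+1}\}.$$
Hence $s\to\infty$, and $\log n/\log s\le16d$ for large $n$. For polylogarithmic $d$, we also have $s\ge\sqrt{\log n}$ eventually.

Until the widths reach $\rho_*$, they satisfy $\rho_j\le(2C_1\rho_1)^{2^{j-1}}\le s^{-2^{j-1}/8}$. Thus $k\le\log_2(\log n/\log s)+4$, which gives both bounds on $k$.

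In the next two lemmas, $n'$ is the size of the current block.

**Lemma 1.** *Uniformly over $\mathcal M$, $\mathbf P(|\hat\theta_1-\theta^*|>\rho_1)\to0$.*

*Proof.* Write $\|\cdot\|$ for the norm of $L^2(Q,dx)$ and put $N=\binom{d+s}{s}$. Let $\Phi$ be the vector of orthonormal tensor Legendre polynomials of degree at most $s$. Each entry satisfies
$$\Phi_\nu^2\le\prod_j(2\nu_j+1)\le\prod_j(\nu_j+1)^2\le N^2.$$
The matrix $\mathbf E\Phi\Phi^\top$ is at least $I/2$. Its empirical version has mean squared Frobenius error at most $\mathbf E|\Phi|^4/n'\le2N^4/n'\to0$. So the empirical matrix is at least $I/4$ with probability tending to one.

By Lemma 5, there is a polynomial $f_0$ of degree at most $s$ with $\|f-f_0\|^2\le C/s$. Least squares is an orthogonal projection in the empirical norm. The squared empirical norm of $\hat f-f_0$ therefore has mean at most $C/s+N/n'\le C/s$. It follows that $\|\hat f-f\|=O_P(s^{-1/2})$.

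Let $\lambda=\int_Qg'(x^\top\theta^*)\,dx$. Integration by parts shows that $-\int f\tau_\delta'(x_j)\,dx$ is within $2\delta|\theta_j^*|$ of $\lambda\theta_j^*$. The functions $\tau_\delta'(x_j)$ are orthogonal, with squared norm $2/\delta$. By Bessel's inequality, the vector computed in round 1 is within
$$2\delta+\sqrt{2/\delta}\,\|\hat f-f\|=O_P(s^{-1/3})$$
of $\lambda\theta^*$. Now apply (5.1). ∎

**Lemma 2.** *There are absolute constants $c_0,c_1>0$ and $C_1\ge1$ with the following property. Let $\vartheta$ be a fixed unit vector with $|\vartheta-\theta^*|\le\rho\le c_1$. Then the output $\vartheta'$ of step 2 satisfies, for all $t>0$,*
$$\mathbf P\big(|\vartheta'-\theta^*|>C_1\rho^2+t\big)\le\frac{Cd}{n't^2}+\frac{Cd^2}{n'\rho^2}.$$

*Proof.* Every centered log-concave density on $\mathbb R^2$ with identity covariance is at least $c$ on a fixed disc about the origin, and at most $Ce^{-c|y|}$ at every $y$ [Lovász and Vempala (2007), Kim and Samworth (2016)]. Apply this to the two-dimensional marginals of the uniform law on $\sqrt{12}\,Q$. For every unit $v\perp\vartheta$, the density of $(X_1^\top\vartheta,X_1^\top v)$ then lies between

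$$c\,1_{[-c_0,c_0]^2}(y)\quad\text{and}\quad Ce^{-c|y|}. \tag{5.2}$$

In the slab $S_r$, use the regressors $W=(1,\ x^\top\vartheta/\rho-r,\ x_\perp)$, where $x_\perp$ lists orthonormal coordinates in $\vartheta^\perp$. Then $|W|^2\le Cd$. By (5.2), the matrix $V_r=\rho^{-1}\mathbf E\,WW^\top1_{S_r}$ lies between $cI$ and $CI$.

Write $\theta^*=a\vartheta+\Delta$ with $\Delta\perp\vartheta$, so that $|\Delta|\le\rho$. Expanding $g$ at $ar\rho$ gives, on $S_r$,
$$f(x)=\text{const}+g'(ar\rho)\,x^\top\theta^*+R(x),\qquad |R(x)|\le\rho^2+(x^\top\Delta)^2.$$
By (5.2), $\mathbf ER^21_{S_r}\le C\rho^5$. Since $V_r\le CI$, the Cauchy–Schwarz inequality gives $|\rho^{-1}\mathbf E\,WR1_{S_r}|\le C\rho^2$.

The empirical versions of $V_r$ and $\rho^{-1}\mathbf E\,WR1_{S_r}$ have mean squared errors at most $Cd^2/(n'\rho)$ and $Cd\rho^3/n'$, respectively. Apply Chebyshev's inequality and a union bound over the slabs. Outside an event of probability $Cd^2/(n'\rho^2)$, all the empirical matrices are at least $cI$ and all the empirical vectors have length at most $C\rho^2$.

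Condition on such a design. The coefficient error in each slab has a bias of length at most $C\rho^2$ and a centered part with covariance at most $CI/(n'\rho)$. The centered parts are independent across slabs. So the average error $\bar e$ has bias at most $C\rho^2$ and total variance at most $Cd/n'$.

The average fitted gradient equals
$$\lambda\theta^*+\rho^{-1}\bar e_\parallel\,\vartheta+\bar e_\perp,\qquad\lambda\ge1/2,$$
where $\bar e_\parallel$ and $\bar e_\perp$ are the second and third blocks of $\bar e$. Its component orthogonal to $\theta^*$ has length at most $2|\bar e|$. Its component along $\theta^*$ is at least $1/2-2|\bar e|/\rho$. Hence $|\vartheta'-\theta^*|\le8|\bar e|$ whenever $|\bar e|\le\rho/8$. For small $c_1$, Chebyshev's inequality completes the proof. ∎

Apply Lemma 2 conditionally on the earlier blocks, with $t=\rho_*/2$. By (2.2), each intermediate round carries the bound $|\hat\theta_j-\theta^*|\le\rho_j$ from $j$ to $j+1$, except with probability $Ckd^{3/2}/\sqrt n$. Together with Lemma 1, this gives $|\hat\theta_{k-1}-\theta^*|\le\rho_*$ with probability tending to one. A last application, with $n'=\lfloor n/2\rfloor$ and $\rho^2=\sqrt{d/n}$, proves Theorem 2. ∎

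### 5.3. Construction for the lower bound

From now on $n$ is large and $\gamma_n\ge1/n$. Write $\mathrm e(u)=\exp(2\pi\mathbf iu)$, $D=\min\{\ell,d-1\}$ and $z=(x_2,\dots,x_{D+1})$.

Lemma 6 supplies a random vector $\sigma\in\mathbb Z^D$ with $|\sigma|_\infty\le q^h$, which can be sampled in polynomial time. Given $\sigma$, a *wave sample* is a pair $(Z,U)\in\mathbb T^D\times\mathbb T$ with density

$$1+\tfrac14\cos2\pi(U-\sigma^\top Z). \tag{5.3}$$

Assumption 4 is used only through the following consequence of that lemma.

**(W)** For a polynomial-time statistic with values in $[0,n]$, the means under wave samples with a common unknown $\sigma$ and under uniform samples differ by at most $1/n$.

Indeed, a circuit can accept with probability equal to the statistic divided by $n$. All our uses of (W) have a common polynomial bound on circuit size.

**Parameters.** List the multi-indices $\nu\in\mathbb N_0^D$ with $1\le|\nu|\le15$ as $\nu_1,\dots,\nu_L$. Set
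$$n_l=1+l\cdot15!\quad(0\le l\le L),\qquad H=15n_L,\qquad b=\frac1{64H\ell}.$$
The products $\mu n_l$ with $1\le\mu\le15$ are all distinct, because each $n_l$ is coprime to $15!$. Next set
$$A=(mq^h)^{17},\qquad K_1=A^8,\qquad K_{j+1}=A^8K_j^2,\qquad \delta_j=\frac{A^2}{K_{j+1}}=\frac{1}{A^6K_j^2}.$$
Then
$$K_{j+3}\le K_j^{15},\qquad 20K_{k+1}\le1/\gamma_n\le n. \tag{5.4}$$

Let $J$ be the least integer with $K_{J-2}\ge n$. We have $k+3\le J\le\ell$ and $K_J\le n^{15}$. Since $H\le C\ell^{15}$, each of $q^h,D,L+1,H,1/b,J,m$ is at most $A$. Also $A\to\infty$.

Finally, define the fixed trigonometric polynomial
$$\Lambda(u)=1-\frac{\sin^{30}\pi u}{\int_0^1\sin^{30}\pi v\,dv}=\sum_{\mu=1}^{15}c_\mu\cos2\pi\mu u.$$
It has no constant term, and $|1-\Lambda(u)|\le C|u|^{30}$.

**Indices.** Let $\sigma_1,\dots,\sigma_J$ be independent copies of $\sigma$. Put $u_0=0$ and
$$u_j=\sum_{i\le j}\frac{\sigma_i}{K_i},\qquad t_j(x)=x_1+u_j^\top z,\qquad \Delta_j=t_{j+1}-t_j,\qquad \varphi_j=K_jt_j.$$
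Thus $|\Delta_j|\le|\sigma_{j+1}|_1/K_{j+1}\le\delta_j$ and $\varphi_j=K_jt_{j-1}+\sigma_j^\top z$.

**Links.** Start with $g_1(t)=t$ and $E_{-1}=E_0=0$. For $1\le j<J$ and $1\le l\le L$, define
$$a_{j,l}(x)=z^{\nu_l},\qquad G_{j,l}(t)=\frac{g_j^{(|\nu_l|)}(t)}{\nu_l!}\Big(-\frac{\sigma_{j+1}}{K_{j+1}}\Big)^{\nu_l}.$$
These give the Taylor terms created by moving the index from $t_j$ to $t_{j+1}$. One more term carries the error left two stages earlier:
$$a_{j,0}(x)=K_{j+1}E_{j-2}(x),\qquad G_{j,0}(t)=1/K_{j+1}.$$
The next link and the new error are

$$g_{j+1}(t)=g_j(t)+\frac1b\sum_{l=0}^LG_{j,l}(t)\,\Lambda(n_lK_jt), \tag{5.5}$$

$$E_j=g_j(t_j)-g_j(t_{j+1})+E_{j-2}-\sum_{l=0}^LG_{j,l}(t_{j+1})\,a_{j,l}\,\Lambda(n_lK_j\Delta_j). \tag{5.6}$$

We shall show that in round $j$ the regression function appears to be
$$F_j=g_j(t_j)+E_{j-1}+E_{j-2}.$$
By (5.5) and (5.6),

$$F_{j+1}-F_j=\frac1b\operatorname{Re}\sum_{l=0}^L\sum_{\mu=1}^{15}c_\mu\,G_{j,l}(t_{j+1})\,\mathrm e(\mu n_lK_j\Delta_j)\,\big\{\mathrm e(\mu n_l\varphi_j)-b\,a_{j,l}\big\}. \tag{5.7}$$

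By induction, $g_j$, $E_{j-1}$ and $F_j$ depend only on $\sigma_1,\dots,\sigma_j$. Consequently, *the functions $a_{j,l}$ depend only on $\sigma_1,\dots,\sigma_{j-1}$*. This is why each error is held back for two stages.

**Lemma 3.** *For all values of the secrets $\sigma_j$:*

(i) *The function $g_j(t)-t$ is a 1-periodic trigonometric polynomial of degree at most $M_j=H(K_1+\dots+K_{j-1})$. It and its first two derivatives are bounded by $C(j-1)A^{-3}$.*

(ii) *We have $\sum_l\|G_{j,l}\|_\infty\le4\delta_j$. On $Q$, $|a_{j,l}|\le1$ and $|E_j|\le K_j^{-15}$.*

*Proof.* Note that $M_j\le2A^{-7}K_j$ and $M_{j+1}\le2AK_j$. Assume (i) at stage $j$ and (ii) at all earlier stages.

Bernstein's inequality gives $\|g_j^{(r)}\|_\infty\le2K_j^{r-1}$ for $r\ge1$. Therefore
$$\sum_l\|G_{j,l}\|_\infty\le\delta_j+2\sum_{r\ge1}K_j^{r-1}\delta_j^r/r!\le4\delta_j.$$
The bound on $a_{j,0}$ follows from the bound on $E_{j-2}$ and (5.4).

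By Taylor's formula, $g_j(t_j)-g_j(t_{j+1})+E_{j-2}$ differs from $\sum_lG_{j,l}(t_{j+1})a_{j,l}$ by at most $2K_j^{15}\delta_j^{16}$. Hence
$$|E_j|\le2K_j^{15}\delta_j^{16}+C\delta_j(AK_j\delta_j)^{30}\le K_j^{-15}.$$

The increment in (5.5) has degree at most $M_{j+1}$ and is bounded by $CA\delta_j$. By Bernstein's inequality, it and its first two derivatives are bounded by $CA^3K_j^2\delta_j=CA^{-3}$. This proves (i) at stage $j+1$. ∎

All the degrees are polynomial in $n$. Each function above can therefore be evaluated in polynomial time from the secrets on which it depends.

**Design.** For $1\le j<J$, put
$$\pi_j(x)=1+2b\sum_{l=0}^L\sum_{\mu=1}^{15}a_{j,l}(x)\cos\big(2\pi\mu n_l\varphi_j(x)\big).$$
Then $|\pi_j-1|\le2bH=1/(32\ell)$. Let $P_j$ be the law on $Q$ with density proportional to $\pi_1\cdots\pi_j$, and let $P_0$ be uniform.

Our model has design law $P_{J-1}$ and regression function $f=g_J(t_J)$. Its index $\theta^*$ is the normalization of $(1,u_J,0)$, and $|u_J|\le2A^{-6}$. By Lemma 3 and the bound on $\pi_j$, this model belongs to $\mathcal M$ for all values of the secrets. Moreover,

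$$|f-F_J|\le2n^{-15}. \tag{5.8}$$

### 5.4. Weights computed without a secret

Call a random vector $w\in\mathbb C^n$ *$j$-blind* if $|w|\le1$ and $w$ is computed in polynomial time from the design, $\sigma_1,\dots,\sigma_{j-1}$ and independent random numbers. Conjugation preserves this property. So does multiplying each $w_i$ by $\chi(X_i)$, where $|\chi|\le1$ and $\chi$ is computable in polynomial time from the same secrets.

Expectations below include the secrets.

**Lemma 4.** *Let the design have law $P_{J-1}$, let $j<J$, and let $w$ be $j$-blind. For $0\le l\le L$, $1\le\mu\le15$ and $\psi=\mathrm e(\mu n_l\varphi_j)-b\,a_{j,l}$,*
$$\mathbf E\Big|\sum_iw_i\psi(X_i)\Big|\le200H.$$

*Proof.* Write $\pi_j=\sum_r\alpha_r\,\mathrm e(r\varphi_j)$. Here $\alpha_0=1$, the coefficients at $r=\pm\mu'n_{l'}$ are $b\,a_{j,l'}$, and all others vanish. These functions do not depend on $\sigma_j$.

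*Step 1: sampling the design without $\sigma_j$.* Suppose we know $\sigma_1,\dots,\sigma_{j-1}$ and receive pairs $(Z,U)$. They are either wave samples with secret $\sigma_j$ or uniform samples.

For each pair, draw $r$ uniformly from $\{1,\dots,2H\}$. Draw $z$ uniformly among the solutions of $rz=Z\pmod1$ in $[-\frac12,\frac12)^D$, and draw the other coordinates of $x$ uniformly. Put $V=U+rK_jt_{j-1}(x)\pmod1$. With respect to the uniform law, $(r,x,V)$ has density
$$1+\tfrac14\cos2\pi(V-r\varphi_j(x))$$
in the wave case, and density 1 in the uniform case.

Accept the triple with probability
$$\tfrac12\,\pi_1(x)\cdots\pi_{j-1}(x)\,\{1+32H\alpha_r(x)\cos2\pi V\}.$$
This number lies in $[1/5,1]$, since $32Hb\le1/2$. In the wave case, integrating over $V$ and averaging over $r$ shows that an accepted $x$ has density proportional to
$$\pi_1\cdots\pi_{j-1}\cdot\frac1{2H}\sum_{r=1}^{2H}\{1+4H\alpha_r\cos2\pi r\varphi_j\}=\pi_1\cdots\pi_j.$$
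So accepted points have law $P_j$ in the wave case and $P_{j-1}$ in the uniform case.

Use this sampler and (W) at each of the levels $j+1,\dots,J-1$. We obtain the following.

**(H)** Let a statistic with values in $[0,n]$ be computable in polynomial time from the design, $\sigma_1,\dots,\sigma_j$ and independent random numbers. Its means under the design laws $P_j$ and $P_{J-1}$ differ by at most $J/n$.

*Step 2: one harmonic under $P_j$.* Fix $1\le r_1\le2H$. Attach to each accepted triple the observable mark
$$\zeta=\frac{1\{r=r_1\}\,\mathrm e(V)}{1+32H\alpha_r(x)\cos2\pi V},\qquad|\zeta|\le2.$$
Given $x$ and the secrets, its mean is zero in the uniform case. In the wave case its mean is
$$\frac{\mathrm e(r_1\varphi_j(x))}{16H\pi_j(x)}.$$

Generate $n$ accepted triples, and compute $w$ with their $x$-components as the design. The marks are conditionally independent given the design, the secrets and the random numbers used for $w$. In the uniform case this gives $\mathbf E|\sum_iw_i\zeta_i|\le2$. The statistic is at most $2\sqrt n$, so by (W) its mean in the wave case is at most 3.

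Conditional Jensen's inequality now gives, under $P_j$,

$$\mathbf E\Big|\sum_iw_i\frac{\mathrm e(r_1\varphi_j(X_i))}{\pi_j(X_i)}\Big|\le48H. \tag{5.9}$$

By conjugation, (5.9) also holds for $-2H\le r_1\le-1$.

*Step 3: the function $\psi$.* With $r_0=\mu n_l$, we have
$$\psi=\sum_{0<|r|\le2H}(\alpha_{r-r_0}-\alpha_{r_0}\alpha_r)\,\frac{\mathrm e(r\varphi_j)}{\pi_j}.$$
The term $r=0$ is absent because $\alpha_{-r_0}=\alpha_{r_0}$. The coefficient functions have deterministic bounds whose sum is at most $(1+b)(1+2Hb)\le4$. Divide each by its bound and absorb it into $w$. Then (5.9) gives the bound $192H$ under $P_j$, and (H) completes the proof. ∎

**Proposition 1.** *If the design has law $P_{J-1}$, $j<J$ and $w$ is $j$-blind, then*
$$\mathbf E\Big|\sum_iw_i(F_{j+1}-F_j)(X_i)\Big|\le CA^{-11}.$$

*Proof.* The multipliers in (5.7) depend on $\sigma_j$ and $\sigma_{j+1}$, so we expand them in functions that do not. By Lemma 3,
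$$G_{j,l}(t_{j+1})\,\mathrm e(\mu n_lK_j\Delta_j)=\sum_{|r|\le M_j}\widehat G_{j,l}(r)\,\mathrm e(rt_{j-1})\,\mathrm e(\xi^\top z),$$
where $|\widehat G_{j,l}(r)|\le4\delta_j$ and
$$\xi=r(u_{j+1}-u_{j-1})+\mu n_lK_j(u_{j+1}-u_j).$$
We have
$$|\xi|_\infty\le\frac{2AM_j}{K_j}+\frac{A^2K_j}{K_{j+1}}\le5A^{-6}\le\frac1{2\pi D}.$$
The coefficient of $z^\nu$ in the power series of $\mathrm e(\xi^\top z)$ is therefore bounded by $D^{-|\nu|}/\nu!$. These bounds are deterministic, and their sum is less than 3.

Insert the expansions into (5.7), use the triangle inequality, and replace every scalar coefficient by its deterministic bound. For $|\nu|\le n$, multiplying $w$ by the values of $\mathrm e(rt_{j-1})z^\nu$ gives a $j$-blind vector, so Lemma 4 applies. For $|\nu|>n$, bound the corresponding sum over $i$ by $2\sqrt n$ and use $\sum_{|\nu|>n}D^{-|\nu|}/\nu!\le1/n!$.

There are at most $CAK_j$ triples $(l,\mu,r)$. The expectation is thus at most
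$$Cb^{-1}\cdot AK_j\cdot\delta_j\cdot H\le CA^3K_j\delta_j=CA^{-3}/K_j\le CA^{-11}.\qquad∎$$

### 5.5. Proof of Theorem 3

Apply Gram–Schmidt to the successive queries of the procedure, across all rounds. A query in the span of earlier ones has an answer determined by earlier answers. Every other query yields a new unit vector $v$, orthogonal to the preceding ones. Given the secrets, the design, the procedure's random numbers and the past, the new information is
$$\sum_iv_iY_i\sim\mathcal N\Big(\sum_iv_if(X_i),\,1\Big).$$

Define an *ideal experiment* with the same secrets and design. In round $j$, it draws this variable from $\mathcal N(\sum_iv_iF_j(X_i),1)$ instead.

In the ideal experiment, the answers before round $j$ can be simulated from the design and $\sigma_1,\dots,\sigma_{j-1}$. Each vector $v$ of round $j$ is therefore $j'$-blind for every $j'\ge j$. Write
$$f-F_j=(f-F_J)+\sum_{j'=j}^{J-1}(F_{j'+1}-F_{j'}).$$
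Proposition 1 and (5.8) give
$$\mathbf E_{\rm ideal}\Big|\sum_iv_i(f-F_j)(X_i)\Big|\le2n^{-14}+CJA^{-11}.$$

The total variation distance between two normal laws of unit variance is at most the difference of their means. Couple the two experiments query by query. They disagree with probability at most

$$km\,(2n^{-14}+CJA^{-11})\to0. \tag{5.10}$$

It remains to bound the probability of success in the ideal experiment. There, $\hat\theta$ is computable in polynomial time from the design, $\sigma_1,\dots,\sigma_k$ and independent random numbers.

Let $\hat u$ consist of coordinates $2,\dots,D+1$ of $\hat\theta$, divided by its first coordinate. Put $\hat u=0$ if that coordinate vanishes. Let $\hat\sigma$ be an integer vector nearest to $K_{k+1}(\hat u-u_k)$.

If $|\hat\theta-\theta^*|\le\gamma_n$, then $|\hat u-u_J|_\infty\le3\gamma_n$. Also $|u_J-u_{k+1}|_\infty\le2A/K_{k+2}$. By (5.4), these bounds force $\hat\sigma=\sigma_{k+1}$.

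By (H), the probability that $\hat\sigma=\sigma_{k+1}$ changes by $o(1)$ if the design law is replaced by $P_{k+1}$. Generate that design with the sampler of Lemma 4 at level $k+1$, and compute $\hat\sigma$. Then take one fresh pair $(Z,U)$ and form
$$1+\cos2\pi(U-\hat\sigma^\top Z).$$
For uniform samples this statistic has mean 1. For wave samples, orthogonality of characters shows that its mean is $1+\frac18\mathbf P(\hat\sigma=\sigma_{k+1})$. By (W), the probability is at most $8/n$.

Together with (5.10), this shows that $\mathbf P(|\hat\theta-\theta^*|\le\gamma_n)\to0$ in the real experiment, on average over the secrets. Every value of the secrets gives a member of $\mathcal M$, so the theorem follows. ∎

### 5.6. Proof of Corollary 1

Theorem 2 gives sufficiency. For necessity, Theorem 3 excludes $\gamma_n\ge n^{-\kappa/2}$ along any subsequence. Hence, for large $n$,
$$2^k>\frac{\kappa\log n}{600\log(mq^h)}.$$
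In case (i), $h=1$ and the denominator is $O(\log\log n)$.

In case (ii), $h\le3\ell/d$. The right side is then at least a positive multiple of $d\,(\log n)^{-\delta}/\log\log n$, for every $\delta>0$. Taking logarithms gives the claim. ∎

## Appendix

**Lemma 5.** *Under Assumption 2, for every $s\ge1$ there is a polynomial $f_0$ of degree at most $s$ with $\int_Q(f-f_0)^2\le C/s$.*

*Proof.* Fix a real Schwartz function $\chi$ with integral one and Fourier transform supported in $[-1,1]$. Let $g_\lambda$ be the convolution of $g$ with $\lambda\chi(\lambda\,\cdot)$. Then $|g-g_\lambda|\le C/\lambda$ and $|g_\lambda'|\le C$. Bernstein's inequality gives $|g_\lambda^{(s+1)}|\le C\lambda^s$.

For $X$ uniform on $Q$, Hoeffding's inequality shows that $T=X^\top\theta^*$ satisfies $\|T\|_{2s+2}\le C\sqrt{s+1}$. The Taylor polynomial of $g_\lambda$ of degree $s$ at zero, evaluated at $T$, therefore has $L^2$ error at most
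$$\frac{C\lambda^s\,\|T\|_{2s+2}^{s+1}}{(s+1)!}\le\frac C\lambda\Big(\frac{C\lambda}{\sqrt{s+1}}\Big)^{s+1}.$$
Take $\lambda=c\sqrt s$ with $c$ small. ∎

The last lemma is a version of the dimension–modulus exchange of Brakerski et al. (2013). Using Fejér kernels makes the resulting density exact.

**Lemma 6.** *Let $D\le\ell$, $h=\lceil\ell/D\rceil$, $q>2\ell$ and $q^h\le n$. There is a randomized polynomial-time map that sends null samples to uniform samples on $\mathbb T^D\times\mathbb T$, and LWE samples to samples from (5.3). The vector $\sigma$ is an explicit function of $\eta$, with $|\sigma|_\infty\le q^h$.*

*Proof.* Label the $\ell$ coordinates by pairs $(i,r)$ with $i\le D$ and $0\le r<h_i$, where $1\le h_i\le h$. Let the $i$th coordinate of $\sigma$ be $\sum_r\eta_{i,r}q^r$.

Let $\mathcal F\ge0$ be the Fejér kernel with Fourier coefficients $(1-|v|/(2\ell))_+$, $v\in\mathbb Z$. Given $(\mathbf a,y)$, draw $Z$ from the density
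$$\prod_{(i,r)}\mathcal F\big(q^rZ_i-\mathbf a_{i,r}/q\big).$$
This integrates to one, because $\sum_rv_rq^r=0$ with integers $|v_r|<q$ forces every $v_r=0$. Given $\mathbf a$, the coordinates of $Z$ are independent, with densities at most $(2\ell)^h\le n$. They can therefore be drawn by rejection sampling in polynomial time.

Let $U$ be $y$ plus an independent variable with density $1+\beta\cos2\pi u$ on $\mathbb T$, where $0<\beta\le1$. In the LWE case, the density of $U$ given $\mathbf a$ and $\eta$ is
$$1+\beta e^{-\pi^2/50}\cos2\pi(U-\mathbf a^\top\eta/q).$$
Since $q>2\ell$, for $v\in\{-1,0,1\}$ we have
$$\frac1q\sum_{a=0}^{q-1}\mathcal F(t-a/q)\,\mathrm e(va/q)=\Big(1-\frac{|v|}{2\ell}\Big)\mathrm e(vt).$$
Averaging over $\mathbf a$ shows that $(Z,U)$ has density
$$1+\beta e^{-\pi^2/50}\Big(1-\frac1{2\ell}\Big)^{\ell}\cos2\pi(U-\sigma^\top Z).$$
The constant multiplying $\beta$ exceeds $0.4$, so $\beta$ can be chosen to give (5.3). In the null case, the identity with $v=0$ shows that $(Z,U)$ is uniform. ∎
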